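# The Sample Complexity of Integer Solutions to Stochastic Programs with Network Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many demand observations are needed to allocate indivisible units among $n$ locations, when the recourse is a transportation problem with bounded rewards and the demands may be arbitrarily dependent. If the units are divisible, or the recourse function is separable, about $\varepsilon^{-2}$ observations give an error of $\varepsilon$ per location, whatever the value of $n$. We prove that no algorithm has such a guarantee for integer solutions of nonseparable problems.

When $\varepsilon$ is below a suitable inverse power of $\log n$, the worst-case number of observations lies between $n^{1-\delta}\varepsilon^{-2}$ and $n\varepsilon^{-2}$. With a bounded number of observations, every integrality gap can be turned into a barrier to learning, and no more than $1-1/e$ of the optimal value can be guaranteed. For fixed $\varepsilon$ and scenarios of bounded degree, the number of observations is sublinear in $n$, can exceed every power of $\log n$, and is governed by the best constant-query locally decodable codes. For general linear recourse of polynomial size with bounded marginal values, $\sqrt n/\log n$ observations may be needed even at a fixed accuracy.

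## 1 Introduction

Our subject is the two-stage resource allocation problem

$$\max_{x\in X}\; F(x)=\mathbb E\,Q(x,D),\qquad X=\Big\{x\in\{0,1\}^n:\ \sum_{i=1}^n x_i\le b\Big\},\tag{1}$$

in which

$$\begin{aligned}Q(x,D)=\max\quad&\sum_{(i,j)\in\mathcal A} r_{ij}y_{ij}\\ \text{subject to:}\quad&\sum_j y_{ij}\le x_i,\qquad \sum_i y_{ij}\le D_j,\qquad y\ge 0.\end{aligned}\tag{2}$$

The arcs $\mathcal A$ join locations $i$ to customers $j$, the rewards satisfy $0\le r_{ij}\le1$, and the budget $b$ is an integer between $1$ and $n$. The units are placed before the nonnegative integer demand vector $D$ is known. We may assume that $D_j\le n$, so that $D$ takes finitely many values. We write $\bar X$ for the convex hull of $X$.

A *learning algorithm* knows the network and the budget, but not the distribution of $D$. It sees $N$ independent demand vectors and returns a point $\hat x\in X$. It may randomize, and its running time is unrestricted. Its *error* is $\max_X F-\mathbb E F(\hat x)$. Let $\mathcal N(n,\varepsilon)$ be the least $N$ such that, for every network with $n$ locations and every budget, some algorithm has error at most $\varepsilon n$ under every distribution.

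The structure of the individual scenarios turns out to matter. The *graph of a scenario* consists of the locations, the customers with $D_j>0$, and the arcs between them. We define $\mathcal N_q(n,\varepsilon)$ in the same way as $\mathcal N(n,\varepsilon)$, but admit only scenarios whose connected components contain at most $q$ locations. For $\mathcal N^\Delta(n,\varepsilon)$ we admit only scenarios whose graphs have maximum degree at most $\Delta$.

**Example 1.1** If $q=1$, every customer depends on a single location, and (1) is a collection of newsvendor problems with a common budget. If $q=2$, locations back each other up in pairs, which may change from one scenario to the next. If $\Delta=2$, they may be linked into long chains.

Three lines of work bear on the number of observations. The first concerns scenario methods, which maximize a sample average. The bound of Kleywegt, Shapiro & Homem-de-Mello (2002) is proportional to $\log|X|$, and gives $\mathcal N(n,\varepsilon)=O(n/\varepsilon^2)$. It makes no use of the network.

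The second concerns stochastic gradient methods (Nemirovski, Juditsky, Lan & Shapiro (2009)). They reach error $\varepsilon n$ after $\varepsilon^{-2}$ observations, but their solutions are fractional.

The third aims at both advantages. Powell, Ruszczyński & Topaloglu (2004) learn separable, piecewise linear approximations of $F$ from dual variables, so that all iterates are integer. Their convergence theory covers separable problems. On nonseparable transportation problems they observed nearly optimal solutions after few observations, at a rate that did not deteriorate as the number of locations rose from 10 to 100.

This raises the question of whether nearly optimal integer solutions can always be learned at a rate independent of the dimension. Cheng, Zheng, Molinaro & Basu (2026) ask, more generally, whether integer variables can make stochastic optimization require many more samples. We obtain the following answers.

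- **A bounded number of observations.** Every instance can be replicated into larger ones whose integer optimum matches its *relaxed* value, while learning algorithms obtain little more than its *integer* value. When the optimal value is of order $n$, any fraction of it below $1-1/e$ can be learned from a bounded number of observations. A fraction above $1-1/e$ cannot be guaranteed with $o(\log n)$ observations.

- **High accuracy.** For every $\delta\in(0,1)$, all large $n$ and all $\varepsilon\le(\log n)^{-5/\delta}$,
$$n^{1-\delta}/\varepsilon^{2}\le \mathcal N(n,\varepsilon)\le\lceil n/\varepsilon^{2}\rceil .$$
At the largest such $\varepsilon$, divisible resources need polylogarithmically many observations, and indivisible ones almost linearly many.

- **Fixed accuracy.** For small fixed $\varepsilon$, the quantities $\mathcal N_q$ and $\mathcal N^\Delta$ are bounded above and below by the message lengths of locally decodable codes. In particular, $\mathcal N_1$ is bounded, $\mathcal N_2$ is of order $\log n$, and $\mathcal N_3$ exceeds every power of $\log n$. For every fixed $\Delta$, the bound for scenario methods improves by a power of $n$.

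- **General linear recourse.** There are second-stage linear programs of polynomial size, with marginal values bounded by one, for which an error below $n/32$ requires more than $\sqrt n/\log n$ observations.

The lower bounds do not rest on any assumption from complexity theory. They are worst-case results and use strongly dependent demands. Section 2 indicates why dependence matters.

The closest earlier work is that of Briët, Dvir & Gopi (2019). They show that slow uniform convergence of sample averages of smooth functions on the discrete cube is equivalent to the existence of locally decodable codes. Our passage from shattered scenarios to codes follows their idea. What we add is that decoders can be realized by transportation problems, that sparse transportation problems can be realized by decoders, and that the resulting lower bounds apply to every optimization algorithm. Feldman (2016) uses codes to show that minimizing a sample average can require a number of samples linear in the dimension. His convex problems remain easy for stochastic gradient methods, whereas our integer problems are hard for all methods.

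The constant $1-1/e$ is familiar as the computational threshold for maximum coverage (Feige (1998)). Our replication argument borrows the idea of turning an integrality gap into a test for a hidden coordinate from Raghavendra (2008).

Section 2 collects the known upper bounds. Section 3 treats a bounded number of observations. Section 4 reduces coding problems to allocation problems, and the reduction is applied at high accuracy in Section 5 and at fixed accuracy in Section 6. Section 7 turns to general linear recourse. Throughout, $\log$ denotes the logarithm to base two, and $[p]=\{1,\dots,p\}$.

## 2 Divisible Resources and Separable Recourse

The function $Q(\cdot,D)$ is concave and nondecreasing on $[0,1]^n$. Optimal multipliers of the supply constraints in (2) can be chosen in $[0,1]^n$, and they are supergradients. On $\{0,1\}^n$ the function is submodular (Shapley (1962)).

Let $G(x,D)=\mathbb E_\xi Q(\xi,D)$, where $\xi$ has independent binary coordinates with mean $x$. We use three standard facts.

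**(F1)** Every $x\in[0,1]^n$ is the mean of a random binary vector $\xi$, with a law depending on $D$, such that $\mathbb E_\xi Q(\xi,D)=Q(x,D)$. If $x$ is rational, the probabilities may be taken rational. Indeed, the constraints in (2), together with $0\le x\le1$, define an integral polytope in $(x,y)$. Decomposing an optimal point gives one inequality, and concavity gives the other.

**(F2)** $G(x,D)\ge(1-1/e)\,Q(x,D)$. For a nonnegative monotone submodular function, independent sampling gives at least $1-1/e$ times the value of any distribution with the same marginals (Călinescu, Chekuri, Pál & Vondrák (2007)). Apply this to the distribution in (F1).

**(F3)** Randomized pipage rounding turns $x\in\bar X$ into a random $\hat x\in X$, with a law depending only on $x$, such that $\mathbb E_{\hat x}Q(\hat x,D)\ge G(x,D)$ for every $D$. This holds for all submodular functions (Călinescu, Chekuri, Pál & Vondrák (2011)).

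The following combination of stochastic gradients and rounding is essentially that of Karimi, Lucic, Hassani & Krause (2017). Each iteration maximizes a separable concave model.

**Gradient learning with rounding**

**Step 0** Set $x^1=0$, $t=1$ and $\alpha=\sqrt{b/(nN)}$.

**Step 1** Observe $D^t$ and compute a supergradient $\eta^t\in[0,1]^n$ of $Q(\cdot,D^t)$ at $x^t$.

**Step 2** Let $x^{t+1}$ maximize $\sum_i\big[\eta_i^tx_i-(x_i-x_i^t)^2/(2\alpha)\big]$ over $\bar X$. If $t<N$, increase $t$ and return to Step 1.

**Step 3** Round $\bar x=N^{-1}\sum_{t=1}^N x^t$ to a point $\hat x$ by (F3).

**Proposition 2.1** *The algorithm satisfies*
$$\mathbb EF(\bar x)\ge\max_{\bar X}F-\sqrt{bn/N},\qquad \mathbb EF(\hat x)\ge(1-1/e)\,\mathbb EF(\bar x).$$
*Moreover, $\mathcal N_1(n,\varepsilon)\le\lceil 1/\varepsilon^{2}\rceil$ and $\mathcal N(n,\varepsilon)\le\lceil n/\varepsilon^2\rceil$.*

**Proof.** Step 2 is a projected gradient step. Since $\|x\|^2\le b$ on $\bar X$ and $\|\eta^t\|^2\le n$, the usual estimate bounds the error of $\bar x$ by $b/(2\alpha N)+\alpha n/2=\sqrt{bn/N}$. The second inequality follows from (F2) and (F3).

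When $q=1$, the function $Q(\cdot,D)$ is additive on $\{0,1\}^n$. Then $G=Q$ by (F1), and rounding loses nothing.

Finally, let $F^N$ be the sample average. The error of its maximizer over $X$ is at most $\mathbb E\max_X(F^N-F)$. Since $0\le Q\le n$ and $|X|\le2^n$, Hoeffding's lemma bounds this by $n\sqrt{n/(2N)}$. $\square$

If the demands $D_j\in[0,u_j]$ are independent, the bounded differences inequality improves the last estimate to $(n\sum_ju_j^2/(2N))^{1/2}$. When $\sum_j u_j^2=O(n)$, a number of observations of order $\varepsilon^{-2}$ therefore suffices for integer solutions as well.

## 3 Learning from a Bounded Number of Observations

The loss in Step 3 is the integrality gap of a relaxation. One might hope to avoid it with a method that never passes through the relaxation. We show that this is impossible.

**Theorem 3.1** *Fix an instance of (1) with $n_0$ locations and budget $b_0$. Let $z_I$ and $z_L$ be its optimal values over integer and fractional allocations. For every $N$ and $\delta>0$ there are an integer $L$, a network with $Ln_0$ locations and budget $Lb_0$, and finitely many demand distributions such that:*

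*(i) every scenario consists of $L$ disjoint copies of a scenario of the given instance;*

*(ii) under each distribution, $\max_XF=Lz_L$;*

*(iii) for every algorithm with $N$ observations, one of the distributions gives $\mathbb EF(\hat x)\le L(z_I+\delta)$.*

**Proof.** In this proof $Q$ and $G$ refer to the given instance. There are three stages.

*Stage 1: the construction.* Let $x^*$ be a rational optimal solution of the relaxation. One exists because the extensive form has integer constraint data. By (F1) there is a common integer $p$ with the following property. For each scenario $D$ there are binary vectors $\xi^1,\dots,\xi^p$ with average $x^*$ and average reward $Q(x^*,D)$. Exactly $px_i^*$ of them have $\xi_i^a=1$. We can therefore choose permutations $\pi_{D,i}$ of $[p]$ such that
$$\xi_i^a=1\iff\pi_{D,i}(a)\le px_i^*.$$

Let $\lambda=\min\{1/2,(\delta/n_0)^2\}$, take an integer $R\ge\lambda^{-N-1}$, and put $L=p^R$. The new locations are the pairs $(i,v)$ with $i\in[n_0]$ and $v\in[p]^R$. For every tuple $(v^1,\dots,v^{n_0})$, the network contains a copy of the original customers, attached to the locations $(i,v^i)$.

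The distributions are indexed by a hidden coordinate $r^*\in[R]$. A scenario is generated as follows.

1. Draw $D$ from the original distribution.
2. Draw a set $A\subseteq[R]$ that contains $r^*$, and contains each other coordinate independently with probability $\lambda$.
3. For $r\in A$ put $\sigma_{r,i}=\pi_{D,i}$. For $r\notin A$ let the $\sigma_{r,i}$ be independent uniform permutations of $[p]$.
4. For each $\theta\in[p]^R$, give demand $D$ to the copy indexed by $v^i_r=\sigma_{r,i}(\theta_r)$. All other demands are zero.

Each location belongs to exactly one of these $L$ copies, which proves (i).

*Stage 2: the optimal value.* Stock $(i,v)$ when $v_{r^*}\le px_i^*$. This uses $L\sum_ix_i^*\le Lb_0$ units. Copy $\theta$ sees the allocation $\xi^{\theta_{r^*}}$, so the expected reward is $Lz_L$.

For an arbitrary feasible allocation $x$, let $\rho_i$ be the average of $x(i,v)$ over $v$. Then $\sum_i\rho_i\le b_0$, and the allocations seen by the copies have average $\rho$. By concavity, $F(x)\le Lz_L$. This proves (ii).

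*Stage 3: the value of a learned solution.* Let $r^*$ be uniform, and reveal to the algorithm all the random choices that generated its observations. Given this information, $r^*$ is uniform on the intersection $T$ of the $N$ observed sets. Since $|T|-1$ is binomial with parameters $R-1$ and $\lambda^N$,
$$\mathbb E|T|^{-1}\le (R\lambda^N)^{-1}\le\lambda.$$

Condition on the observations and on the output $\hat x$, and write $f_i=\hat x(i,\cdot)$, with mean $\rho_i$. Draw a further scenario and a uniform $\theta$. Given $D$, $A$ and $\theta$, the coordinates $v_r^i$ with $r\notin A$ are independent and uniform. The bits $f_i(v^i)$ are thus independent, with means
$$\rho_i'=\mathbb E\big\{f_i(v^i)\mid v_r^i,\ r\in A\big\}.$$
The conditional expected reward of the copy is therefore
$$G(\rho',D)\le G(\rho,D)+\sum_i|\rho_i'-\rho_i|.\tag{3}$$

Let $f_i=\sum_{S\subseteq[R]}f_{i,S}$ be the orthogonal (Hoeffding) decomposition on $[p]^R$. Conditioning on the coordinates in $A$ retains the terms with $S\subseteq A$. Every coordinate belongs to the new set $A$ with probability at most $\lambda+|T|^{-1}$. Hence
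$$\mathbb E(\rho_i'-\rho_i)^2=\sum_{S\ne\emptyset}\mathbb P\{S\subseteq A\}\,\|f_{i,S}\|^2\le\tfrac14\big(\lambda+|T|^{-1}\big).$$
Removing the conditioning gives $\mathbb E|\rho_i'-\rho_i|\le\sqrt\lambda\le\delta/n_0$. By (F3), $\mathbb E_DG(\rho,D)\le z_I$. Thus (3) gives (iii) on average over $r^*$, and hence for some $r^*$. $\square$

For the largest possible gap there is a smaller construction.

**Theorem 3.2** *For every $\delta>0$ there is $\kappa>0$ such that, for infinitely many $n$, some network with unit rewards and budget $b\ge\kappa n$ has the following property. For every algorithm with $N\le\kappa\log n$ observations there is a distribution with*
$$\max_XF=b,\qquad \mathbb EF(\hat x)\le(1-1/e+\delta)\,b.$$

**Proof.** Choose a prime $p$ with $(1-1/p)^p\ge1/e-\delta/2$. The locations are the pairs $(i,v)\in\mathbb F_p\times\mathbb F_p^d$, so $n=p^{d+1}$. Put $b=p^d$. For every tuple $(v^i)_{i\in\mathbb F_p}$ there is a customer adjacent to the $p$ locations $(i,v^i)$.

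Hide a uniform nonzero vector $a\in\mathbb F_p^d$. To generate a scenario, draw independent vectors $u^i$, uniform subject to $\langle a,u^i\rangle=i$. Give unit demand to the $b$ customers $(v+u^i)_i$, $v\in\mathbb F_p^d$. If we stock the $b$ locations with $\langle a,v\rangle=0$, each of these customers has exactly one stocked neighbor, which it shares with no other. Hence $\max_XF=b$.

The observations and one further scenario involve $M=(N+1)p$ vectors. Any linearly independent $M$-tuple occurs with probability
$$\frac{p^{d-M}}{p^d-1}\,p^{-(d-1)M}\ge p^{-dM}.$$
A uniform tuple is dependent with probability at most $p^{M-d}$. The joint law of our vectors is therefore within total variation distance $p^{M-d}$ of the uniform law.

Under the uniform law, the further scenario is independent of $\hat x$, and the $p$ neighbors of each active customer are independent. Let $\rho_i$ be the stocked fraction of the locations $(i,\cdot)$, so that $\sum_i\rho_i\le1$. The customer is served with probability
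$$1-\prod_i(1-\rho_i)\le1-(1-1/p)^p.$$
On average over $a$, we obtain $\mathbb EF(\hat x)\le(1-1/e+\delta/2+p^{M-d})\,b$. For small $\kappa$ and large $d$ we have $M\le d/2$ and $p^{-d/2}\le\delta/2$. $\square$

By Proposition 2.1, any fraction below $1-1/e$ can be learned from a bounded number of observations whenever $\max_XF\ge\kappa n$. The threshold is therefore exact.

## 4 From Codes to Demand Distributions

The stronger lower bounds use distributions that depend on $k$ hidden signs. Each observation carries information about at most one sign. There is an allocation that is well adapted to all the signs at once, and an algorithm must learn many of them to compete with it.

Consider $2\ell$ locations $(j,a)$, with $j\in[\ell]$ and $a\in\{0,1\}$. For a word $z\in\{0,1\}^\ell$, let $x(z)$ be the allocation that stocks the locations $(j,z_j)$. In the *pair scenario*, each $j$ has one customer with unit demand and unit reward, adjacent to $(j,0)$ and $(j,1)$.

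**Lemma 4.1** *Suppose that, on a network with these locations, there are demand distributions $P_{i,s}$, for $i\in[k]$ and $s\in\{-1,1\}$, such that*
$$\mathbb E_{P_{i,s}}Q(x(z),D)=a_{i,s}+s\,h\,\ell\,g_i(z)\quad\text{for all } z,\tag{4}$$
*where $a_{i,s}$ are constants, $h>0$ and $|g_i|\le1$. Suppose that for every $m\in\{-1,1\}^k$ some word $z$ satisfies $m_ig_i(z)\ge\gamma>0$ for all $i$. Then, for $n\ge2\ell$ and $\varepsilon\le h\gamma/64$,*
$$\mathcal N(n,\varepsilon)>\frac{k\,h^2\gamma^4}{2^{12}\,\varepsilon^2}.\tag{5}$$
*The bound holds even if every scenario consists of disjoint copies of the pair scenario or of a scenario of some $P_{i,s}$.*

**Proof.** Add the customers of the pair scenario, and take $t=\lfloor n/(2\ell)\rfloor$ copies of the network. Leave the remaining locations isolated, and put $b=t\ell\ge n/4$. Let $\beta=32\varepsilon/(h\gamma)\le1/2$.

For a sign vector $m$, generate a scenario as follows. With probability $1/2$, use the pair scenario. Otherwise draw $i$ uniformly, let $s=m_i$ with probability $(1+\beta)/2$ and $s=-m_i$ with the remaining probability, and draw $D$ from $P_{i,s}$. All copies receive the same demand. Denote the objective by $F_m$.

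We may assume that the algorithm places exactly one unit in each pair. Indeed, after discarding units at isolated locations, there are at least as many empty pairs as doubly stocked ones. Fill each empty pair, using units from doubly stocked pairs first and unused budget afterwards. Each such step gains one in the pair scenario and loses at most one in any other scenario. It therefore decreases none of the functions $F_m$.

For an allocation of this form, let $\bar g_i(x)$ be the average of $g_i$ over the $t$ words that it represents. By (4),
$$F_m(x)=\text{const}(m)+\frac{\beta hb}{2}\cdot\frac1k\sum_{i=1}^k m_i\bar g_i(x).\tag{6}$$
By assumption, the last average can be made at least $\gamma$.

Let $m$ be uniform. Tell the algorithm, for each observation, whether it is the pair scenario, and if not, the label $(i,s)$. From this it can simulate the demands. Changing $m_i$ changes the law of one label by relative entropy
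$$\frac1{2k}\,\beta\ln\frac{1+\beta}{1-\beta}\le\frac{2\beta^2}{k}.$$
By Pinsker's inequality, the two laws of $N$ labels are within total variation distance $\beta\sqrt{N/k}$. Since $|\bar g_i|\le1$,
$$\mathbb E\,m_i\bar g_i(\hat x)\le\beta\sqrt{N/k}.$$
If $N\le k\gamma^2/(4\beta^2)$, then (6) shows that the error, averaged over $m$, is at least $\beta hb\gamma/4\ge2\varepsilon n$. Substituting the value of $\beta$ gives (5). $\square$

The optimal values of these instances lie between $n/8$ and $n$. Up to a constant factor, $\varepsilon$ is thus also a relative error.

## 5 High Accuracy

To apply Lemma 4.1 we need a recourse problem that can read a bit from a codeword. A single customer can do this, because its expected sales respond to the parity of its supply.

Let $q\ge4$ be a power of two. Let $D^+$ be uniform on $\{2,4,\dots,q\}$ and $D^-$ uniform on $\{1,3,\dots,q-1\}$. For an integer $0\le u\le q-1$, summing tail probabilities gives
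$$\mathbb E\min(u,D^+)=u-\frac2q\Big\lfloor\frac{(u-1)^2}4\Big\rfloor,\qquad \mathbb E\min(u,D^-)=u-\frac2q\Big\lfloor\frac{u^2}4\Big\rfloor .$$
Since $\lfloor u^2/4\rfloor=u^2/4-(1-(-1)^u)/8$, there are quadratic polynomials $\psi_\pm$ such that
$$\mathbb E\min(u,D^\pm)=\psi_\pm(u)\pm\frac{(-1)^u}{4q}.\tag{7}$$

**Theorem 5.1** *Let $0<\delta<1$. For all sufficiently large $n$ and all $0<\varepsilon\le(\log n)^{-5/\delta}$,*
$$\frac{n^{1-\delta}}{\varepsilon^2}\le\mathcal N(n,\varepsilon)\le\Big\lceil\frac n{\varepsilon^2}\Big\rceil.$$
*The lower bound holds for a network with unit rewards and at most $n^2$ customers. Each customer is adjacent to at most $2(\log n)^{2/\delta}$ locations, and each location faces at most one customer in any scenario.*

**Proof.** The upper bound is in Proposition 2.1. The lower bound has three stages.

*Stage 1: the code.* We use the lifted parity-check code (see Guo, Kopparty & Sudan (2013)). Let $q=2^r\ge4$ and $\ell=q^d$, and identify $[\ell]$ with $\mathbb F_q^d$. Let $\mathcal C$ consist of the binary words whose sum along every affine line is even.

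The rank of a zero-one matrix is the same over $\mathbb F_2$ and $\mathbb F_q$. The dimension $k$ of $\mathcal C$ therefore equals the dimension of the space of $\mathbb F_q$-valued functions with zero line sums. This space contains all polynomials of total degree at most $q-2$, because $\sum_{t\in\mathbb F_q}t^e=0$ for $0\le e\le q-2$. Hence
$$k\ge\binom{q-2+d}{d}\ge\frac{(q-1)^d}{d!}\ge\frac{\ell}{(2d)^d}.\tag{8}$$
Choose a set $I$ of $k$ points on which the words of $\mathcal C$ take all $2^k$ patterns.

For $i\in I$ and any binary word $z$, let $g_i(z)$ be the average of
$$(-1)^{\sum_{j\in\Lambda\setminus\{i\}}z_j}$$
over the $(\ell-1)/(q-1)$ lines $\Lambda$ through $i$. For $z\in\mathcal C$ we have $g_i(z)=(-1)^{z_i}$. The second assumption of Lemma 4.1 thus holds with $\gamma=1$.

*Stage 2: the network.* For each $i\in I$ and each line $\Lambda$ through $i$, label the points $j\in\Lambda\setminus\{i\}$ by the distinct nonzero vectors $e_j\in\mathbb F_2^r$. For each $w\in\mathbb F_2^r$, create a customer $(i,\Lambda,w)$ adjacent to the locations
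$$(j,\,1\oplus\langle w,e_j\rangle),\qquad j\in\Lambda\setminus\{i\},$$
where $\oplus$ is addition modulo two. Under $P_{i,s}$, draw a uniform $w$ for every line through $i$, and give customer $(i,\Lambda,w)$ an independent demand distributed as $D^s$. These customers have disjoint neighborhoods.

Under the allocation $x(z)$, the supply available to such a customer is
$$u=\sum_{j\in\Lambda\setminus\{i\}}\big(z_j\oplus\langle w,e_j\rangle\big).$$
The summands are pairwise independent fair bits, so $\mathbb E\psi_s(u)$ does not depend on $z$. Since $\sum_je_j=0$, the parity of $u$ equals that of $\sum_jz_j$. By (7), relation (4) holds with
$$h=\frac{\ell-1}{4q(q-1)\ell}\ge\frac1{4q^2}.$$
Lemma 4.1 now gives
$$\mathcal N(n,\varepsilon)>\frac{k}{2^{16}q^4\varepsilon^2}\qquad\text{for } n\ge2\ell,\quad \varepsilon\le\frac1{256\,q^2}.\tag{9}$$

*Stage 3: the parameters.* Let $q$ be the least power of two with $q\ge(\log n)^{2/\delta}$, and let $d$ be the largest integer with $q^d\le n/2$. Then $\ell>n/(2q)$ and $2d\le\log n\le q^{\delta/2}$, so $(2d)^d\le n^{\delta/2}$. By (8) and (9),
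$$\mathcal N(n,\varepsilon)>\frac{n^{1-\delta/2}}{2^{17}q^5\varepsilon^2}.$$
For large $n$ this is at least $n^{1-\delta}/\varepsilon^2$, and $(\log n)^{-5/\delta}\le1/(256q^2)$.

Each copy of the network has at most $2\ell^2+\ell$ customers, including those of the pair scenario. There are at most $n/(2\ell)$ copies, and hence at most $n^2$ customers. $\square$

## 6 Fixed Accuracy

At a fixed accuracy the preceding construction gives a bounded value of $k$ in (8), unless $d$ grows, and then only a power of $\log n$. Better codes give more. We show that for sparse scenarios codes also account for the whole difficulty.

**Definition 6.1** A *$(q,c,\gamma)$-smooth code* is a map $C:\{-1,1\}^k\to\{0,1\}^\ell$ with the following decoders. For each $i\in[k]$ there are a distribution $p_i$ on nonempty sets $S\subseteq[\ell]$ of size at most $q$, and functions $g_{i,S}:\{0,1\}^S\to[-1,1]$, such that
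$$\sum_{S\ni j}p_i(S)\le\frac c\ell\quad\text{for all } j,\qquad m_i\sum_Sp_i(S)\,g_{i,S}(C(m)_S)\ge\gamma\quad\text{for all } m.$$
We write $k(\ell;q,c,\gamma)$ for the largest $k$ for which such a code exists.

The decoder reads the bits in $S$ and outputs a sign with mean $g_{i,S}$. Up to changes in the constants, these are the nonadaptive binary $q$-query locally decodable codes (Katz & Trevisan (2000)).

**Theorem 6.2** *Let $q\ge2$ and $h=(2^{q+1}qc)^{-1}$. For $n\ge2\ell$ and $\varepsilon\le h\gamma/64$,*
$$\min\{\mathcal N_q(n,\varepsilon),\,\mathcal N^2(n,\varepsilon)\}\ge\frac{h^2\gamma^4}{2^{12}\varepsilon^2}\;k(\ell;q,c,\gamma).$$

**Proof.** For a set $S$ and a pattern $a\in\{0,1\}^S$, define the following *test*, with unit demands and rewards. Arrange the locations $(j,a_j)$, $j\in S$, in a row, and put a customer between each two consecutive ones. Give each opposite location $(j,1-a_j)$ a customer of its own.

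Every proper subset of the row can be matched to the $|S|-1$ customers in the row. The reward of the test under $x(z)$ is therefore
$$|S|-\mathbf 1\{z_S=a\}.\tag{10}$$

Fix $i$ and put $w_S=\ell\,p_i(S)/(qc)$. The sets containing a given point have total weight at most $1/q$. The sets that meet a given $S$, including $S$ itself, thus have total weight at most one. Processing the sets in turn, we can assign to each $S$ a subset of $[0,1]$ of measure $w_S$, so that intersecting sets receive disjoint subsets. A uniform point of $[0,1]$ then selects a family of disjoint sets, which contains $S$ with probability $w_S$.

Under $P_{i,s}$, draw such a family. For each of its members $S$, activate the test $(S,a)$ with probability $2^{-q-1}(1-s\,g_{i,S}(a))$. These probabilities sum to at most one, and with the remaining probability no test is activated on $S$. By (10),
$$\mathbb EQ(x(z),D)=a_{i,s}+s\,2^{-q-1}\sum_Sw_S\,g_{i,S}(z_S),$$
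where $a_{i,s}$ does not depend on $z$. This is (4), with $g_i(z)=\sum_Sp_i(S)g_{i,S}(z_S)$.

All these scenarios, and the pair scenario, have degree at most two and at most $q$ locations per component. Lemma 4.1 completes the proof. $\square$

For the converse we show that a recourse function of bounded degree is uniformly close to a sum of functions of few variables. This is a form of the locality of packing problems (Kuhn, Moscibroda & Wattenhofer (2006)), and we include a short proof.

**Lemma 6.3** *For every $\Delta\ge2$ and $\tau>0$ there is $q$ with the following property. If the graph of $D$ has degree at most $\Delta$, there are functions $\varphi_1,\dots,\varphi_n$ with values in $[0,1+\Delta^2]$ such that*
$$\Big|Q(x,D)-\sum_{i=1}^n\varphi_i(x)\Big|\le\frac{\tau n}2\qquad\text{for all } x\in\{0,1\}^n.\tag{11}$$
*Each function reads a fixed set of at most $q$ coordinates, and each coordinate is read by at most $q$ functions.*

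**Proof.** Let $J$ be the set of customers with positive demand and at least one arc, so $|J|\le\Delta n$. We may replace $D_j$ by $\min(D_j,\Delta)$. By duality, $Q(x,D)$ is the minimum over $\pi\in[0,1]^J$ of
$$H_x(\pi)=\sum_{j\in J}D_j\pi_j+\sum_ix_i\max\Big\{0,\max_{j\in J:\,(i,j)\in\mathcal A}(r_{ij}-\pi_j)\Big\}.$$

Generate $T$ iterates of the projected subgradient method, starting from $\pi=0$, with stepsize $1/(\Delta\sqrt T)$. Break ties in each maximum by a fixed order. Every coordinate of a subgradient is at most $\Delta$ in absolute value. The average iterate $\bar\pi$ therefore satisfies
$$0\le H_x(\bar\pi)-Q(x,D)\le\Delta|J|/\sqrt T\le\Delta^2n/\sqrt T.$$
Take $T=\lceil4\Delta^4/\tau^2\rceil$.

Assign each customer to an adjacent location. Let $\varphi_i(x)$ collect the terms of $H_x(\bar\pi)$ that belong to $i$ and its assigned customers. An update of $\pi_j$ uses only supplies at distance one and prices at distance at most two. Hence $\varphi_i$ depends only on the locations within distance $2T$ of $i$. This relation is symmetric, so $q=\Delta^{2T+1}$ suffices. $\square$

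A class of functions *$\tau$-shatters* the points $D^1,\dots,D^k$ if there are numbers $t_1,\dots,t_k$ such that, for every $m\in\{-1,1\}^k$, some member $f$ satisfies $m_a(f(D^a)-t_a)\ge\tau$ for all $a$.

We use the following consequence of the uniform convergence theorem of Bartlett & Long (1998). There are absolute constants $c_0,C_0>0$ with this property. If a class of $[0,1]$-valued functions $c_0\varepsilon$-shatters at most $k$ points, then
$$N\ge C_0\,\varepsilon^{-2}(1+k)\log^2(2/\varepsilon)\tag{12}$$
observations make all sample averages accurate within $\varepsilon/4$, with probability at least $1-\varepsilon/2$.

**Theorem 6.4** *Let $0<\varepsilon<1$. Under (12), every maximizer of the sample average over $X$ has error at most $\varepsilon n$ in each of the following cases.*

*(i) All components contain at most $q$ locations, and $k=k(n;q,q,c_0\varepsilon/2)$.*

*(ii) All degrees are at most $\Delta$, and $k=k(n;q,q,\gamma)$, for suitable $q$ and $\gamma>0$ depending only on $\Delta$ and $\varepsilon$.*

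**Proof.** Put $\tau=c_0\varepsilon$. In case (ii) take the functions of Lemma 6.3, which are bounded by $B=1+\Delta^2$. In case (i) let $\varphi_i$ be the reward of the component of $i$, divided by its number of locations. These functions are bounded by $B=1$ and have the other properties stated in the lemma.

Suppose that the functions $Q(x,\cdot)/n$, $x\in X$, $\tau$-shatter the admissible scenarios $D^1,\dots,D^{k'}$. The thresholds $t_a$ lie in $[0,1]$. Encode $m$ by an allocation that realizes this sign pattern.

To decode $m_a$, choose a uniform location $i$ and evaluate $(\varphi_i-t_a)/B\in[-1,1]$, using the functions of scenario $D^a$. This reads at most $q$ coordinates, each with probability at most $q/n$. By (11), the mean of the result, multiplied by $m_a$, is at least $\gamma=\tau/(2B)$. Thus $k'\le k(n;q,q,\gamma)$.

By (12), a maximizer of the sample average is within $\varepsilon n/2$ of optimal, except with probability $\varepsilon/2$. Its loss never exceeds $n$. $\square$

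**Corollary 6.5** *For every sufficiently small fixed $\varepsilon>0$, as $n\to\infty$:*

*(i) $\mathcal N_2(n,\varepsilon)=\Theta(\log n)$;*

*(ii) for some $c>0$,*
$$\exp\Big(\frac{c\,(\log\log n)^2}{\log\log\log n}\Big)\le\mathcal N_3(n,\varepsilon)\le n^{1/3}(\log n)^{O(1)};$$

*(iii) for every fixed $\Delta\ge2$, the lower bound in (ii) holds for $\mathcal N^\Delta(n,\varepsilon)$, and $\mathcal N^\Delta(n,\varepsilon)=O(n^{1-\kappa})$ for some $\kappa=\kappa(\Delta,\varepsilon)>0$.*

*Furthermore, $\mathcal N^\Delta(n,\varepsilon)\le n^{o(1)}$ for all fixed $\Delta$ and $\varepsilon$ if and only if $k(\ell;q,c,\gamma)\le\ell^{o(1)}$ for all fixed $q$, $c$ and $\gamma$.*

**Proof.** The last assertion combines Theorems 6.2 and 6.4. For the others, insert in these theorems the following bounds for codes with fixed constants.

For two queries, the Hadamard code has $k=\log\ell$, and every code has $k=O(\log\ell)$ (Kerenidis & de Wolf (2004)). For three queries, there are binary codes of length $\exp\exp O(\sqrt{\log k\log\log k})$ (Efremenko (2012)), and every code has $k\le\ell^{1/3}(\log\ell)^{O(1)}$ (Alrabiah, Guruswami, Kothari & Manohar (2023)). For $q$ queries, $k=O(\ell^{1-1/q})$ (Katz & Trevisan (2000)). $\square$

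We do not determine the exact growth of $\mathcal N_3$ or $\mathcal N^\Delta$. The theorems reduce this question to the corresponding one for codes. For scenarios of unbounded degree and fixed $\varepsilon$, we have no upper bound better than that of Proposition 2.1.

## 7 General Linear Recourse

When the second stage may be any linear program, a polynomial lower bound holds at a fixed accuracy. The recourse problem below is a decoding relaxation of the kind introduced by Feldman, Wainwright & Karger (2005).

**Theorem 7.1** *For infinitely many $n$ there is a second-stage linear program with $O(n^2)$ variables and constraints, with complete feasibility in $x$ and randomness only in the right-hand side, whose value satisfies*
$$|Q(x,\omega)-Q(x',\omega)|\le\|x-x'\|_1$$
*and has the following two properties.*

*(i) Over $[0,1]^n$, error at most $\varepsilon n$ is attained under every distribution with $\lceil\varepsilon^{-2}\rceil$ observations.*

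*(ii) Over $\{0,1\}^n$, every algorithm with at most $\sqrt n/\log n$ observations has error at least $n/32$ under some distribution.*

**Proof.** Let $d\ge2$ be a power of two, and put $q=d^2=2^r$. Identify $\mathbb F_q$ additively with $\mathbb F_2^r$. The first-stage variables are $x_{v,w}$, with $v\in\mathbb F_q^d$ and $w\in\mathbb F_2^r$. Thus $n=q^{d+1}$. Fix $H\subset\mathbb F_q$ of size $d$ and let $I=H^d$. Then
$$|I|=\sqrt n/d\ge2\sqrt n/\log n.$$

The second stage chooses a probability vector $\mu_v$ on $\mathbb F_q$ for each point $v$. For each axis-parallel line $\Lambda$, it chooses a probability vector $\mu_\Lambda$ on the $q^d$ polynomials of degree less than $d$ along that line. The marginal of $\mu_\Lambda$ at every $v\in\Lambda$ must equal $\mu_v$.

A scenario is a pair $\omega=(i,s)\in I\times\{0,1\}$. It raises the lower bound on $\mu_i(s)$ from zero to one. The recourse function is
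$$Q(x,\omega)=-\min_\mu\|x-y(\mu)\|_1,\qquad y_{v,w}(\mu)=\sum_{a:\,\langle w,a\rangle=1}\mu_v(a).$$
Constant polynomials show that this program is feasible for every $x$. It has the stated size and Lipschitz constant, and (i) follows as in Proposition 2.1.

We claim that for every binary $x$ and every $i\in I$,
$$Q(x,(i,0))+Q(x,(i,1))\le-n/8.\tag{13}$$
Let $\mu$ and $\mu'$ be feasible in the two scenarios. Let $\zeta(v)$ be the probability that independent draws from $\mu_v$ and $\mu'_v$ differ. Then $\zeta(i)=1$.

Two distinct polynomials of degree less than $d$ differ at more than $q-d$ points. Drawing independently from $\mu_\Lambda$ and $\mu'_\Lambda$ therefore gives
$$\sum_{v\in\Lambda}\zeta(v)\ge(q-d)\,\zeta(v_0)\qquad\text{for every } v_0\in\Lambda.$$
Applying this along the $d$ axes in turn, we obtain
$$\sum_v\zeta(v)\ge(q-d)^d=q^d(1-1/d)^d\ge q^d/4.$$

Since $x$ is binary, $|x_{v,w}-y_{v,w}(\mu)|$ is the probability that $\langle w,a\rangle\ne x_{v,w}$ when $a$ is drawn from $\mu_v$. This is the only use of integrality. Distinct symbols $a$ and $a'$ give different inner products for $q/2$ vectors $w$. The triangle inequality now yields
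$$\|x-y(\mu)\|_1+\|x-y(\mu')\|_1\ge\frac q2\sum_v\zeta(v)\ge\frac n8,$$
which proves (13).

Hide a uniform vector $m\in\{0,1\}^I$, and let the scenario be $(i,m_i)$ with $i$ uniform. By interpolation, some polynomial $f$ of degree less than $d$ in each variable equals $m$ on $I$. The binary point $x_{v,w}=\langle w,f(v)\rangle$ has value zero, which is optimal.

After at most $|I|/2$ observations, at least half of the indices have not been seen. For each of these, $m_i$ is a fair bit independent of $\hat x$, so (13) gives an expected loss of at least $n/16$. The error, averaged over $m$, is at least $n/32$. $\square$
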